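# A sharp convergence threshold for computing optimal subsampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities for a non-linear criterion may be computed by repeatedly linearising the criterion and applying the square-root rule. This fixed-point iteration has been seen to converge rapidly for some of Kiefer's $\Phi_q$-criteria and to diverge for others. We locate the boundary. Under Poisson sampling with replacement and multinomial sampling, the iteration converges for every dataset and every initial scheme if and only if $q<3$. The worst-case contraction factor is exactly $|q-1|/2$, although for $q>2$ the objective function need not decrease. At $q=3$ the iterates approach a cycle of length at most two, whose geometric mean is optimal. We also study damped and over-relaxed iterations, where the same threshold appears again. Every step size that guarantees local convergence also guarantees global convergence if and only if $q\le 3$. For each $q>3$ we construct datasets on which a cycle of length four coexists with a locally stable optimum. The convergence proof combines a data-processing inequality with Furuta's inequality.

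## 1 Introduction

Consider a dataset with index set $\mathcal D=\{1,\dots,N\}$, from which a subsample of expected size $n$ is drawn with replacement. Element $i$ is selected $\mu_i$ times on average, and a $p$-dimensional parameter is estimated by minimising an inverse-probability-weighted loss. To first order, the estimator has covariance matrix

$$\Gamma(\mu)=\sum_{i\in\mathcal D}\frac{A_i}{\mu_i}.\tag{1}$$

Here $A_i=a_ia_i^{\mathsf T}$ and $a_i=H^{-1}\psi_i$, where $\psi_i$ is the gradient of the $i$th loss and $H$ the Hessian of the total loss, both at the full-data estimate. We wish to minimise the criterion of Kiefer (1974),

$$\Phi_q(\Gamma)=\left(p^{-1}\operatorname{tr}\Gamma^q\right)^{1/q}\quad(q>0),\qquad \Phi_0(\Gamma)=\det(\Gamma)^{1/p}.$$

This family contains D-optimality ($q=0$) and A-optimality ($q=1$), and tends to E-optimality as $q\to\infty$.

Imberg, Axelson-Fisk and Jonasson (2023, Algorithm 2) proposed to linearise the criterion at the current scheme and move to the optimum of the linearised problem. For $\Phi_q$ this gives

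$$\mu_i\ \leftarrow\ n\,\frac{\sqrt{c_i(\mu)}}{\sum_j\sqrt{c_j(\mu)}},\qquad c_i(\mu)=\operatorname{tr}\left(A_i\Gamma(\mu)^{q-1}\right).\tag{2}$$

In their three experiments, (2) converged within five iterations for $q=0$ and $q=0.5$. It diverged once for $q=5$, and twice for $q=10$ and for E-optimality. They attributed the E-optimality failure to non-convexity. However, $\Phi_q(\Gamma(\mu))$ is convex in $\mu$ for all $q\ge1$, and hence so is its limit. This raises the question of which criteria the iteration can be trusted with.

Existing theory gives a partial answer. The iteration is the multiplicative algorithm of Silvey, Titterington and Torsney (1978) with power $1/2$, applied to a design with linearly independent support points (cf. Pukelsheim and Torsney, 1991). Yu (2010) proved monotonicity of that algorithm for $q\le1$; see also Zhao (2025). Chu and Li (2026) obtain general rates for multiplicative algorithms whose power is the reciprocal of a curvature constant. That constant is already $q+1$ for the data in Section 6.1, so their analysis does not cover (2) for any $q>1$.

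For $q=0$, (2) is the iteration of Cohen and Peng (2015) for $\ell_1$ Lewis weights. Their contraction argument extends to $q\le2$ by the Löwner–Heinz inequality. Beyond $q=2$, the map $\Gamma\mapsto\Gamma^{q-1}$ no longer preserves the Loewner order, and a single iteration can lose almost all efficiency (Section 6.2). Neither the order argument nor the descent argument then applies.

We show that convergence nevertheless persists up to $q=3$ and no further, and we describe the critical case completely. For every $q\le3$ we also determine the exact set of powers for which the multiplicative algorithm for (1) is globally convergent. For $1\le q\le 3$, this set extends to twice the power $1/(q+1)$. For every $q>3$ we prove that the corresponding global statement is false, although it remains true locally.

Our convergence proof controls two moments of the ratio between the current and the optimal scheme. A related strategy, contraction of a Kullback–Leibler divergence from the solution, was used for Lewis weights by Padmanabhan (2026).

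Section 2 collects definitions and known inequalities. The iteration (2) is analysed in Section 3, and other powers in Section 4. Section 5 concerns implementation and Section 6 contains examples. Proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Sampling schemes and efficiency

A *dataset* is a collection of non-zero positive semi-definite $p\times p$ matrices $A_1,\dots,A_N$ with positive definite sum. We allow any rank, so that anticipated covariance matrices are covered too. The set of sampling schemes is

$$\mathcal M_n=\Big\{\mu\in\mathbb R^N_{>0}:\sum_i\mu_i=n\Big\}.$$

This domain and formula (1) apply both to Poisson sampling with replacement and to multinomial sampling. Throughout, $0\le q<\infty$ and $\mu^*$ denotes the $\Phi_q$-optimal scheme. The efficiency of a scheme is

$$\operatorname{eff}(\mu)=\Phi_q(\Gamma(\mu^*))/\Phi_q(\Gamma(\mu)).$$

We write $\preceq$ for the Loewner order, and $\|X\|_q=(\operatorname{tr}X^q)^{1/q}$ for positive definite $X$. Powers, logarithms and reciprocals of vectors are taken elementwise.

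### 2.2 The fixed-point iteration

For a power $\delta>0$, define $T_\delta:\mathcal M_n\to\mathcal M_n$ by

$$T_\delta(\mu)_i\ \propto\ \mu_i^{1-2\delta}c_i(\mu)^{\delta},\tag{3}$$

and let $\mu^{(t+1)}=T_\delta(\mu^{(t)})$. The iteration (2) is $T_{1/2}$. Smaller powers damp it and larger powers over-relax it.

**Lemma 1 (Fixed points).** *The $\Phi_q$-optimal scheme exists and is unique. For every $\delta>0$ it is the only fixed point of $T_\delta$.*

**Definition 1 (Local and global convergence).** *The pair $(q,\delta)$ is globally convergent if $\mu^{(t)}\to\mu^*$ for every dataset and every $\mu^{(0)}\in\mathcal M_n$. It is locally convergent if, for every dataset, this holds for all $\mu^{(0)}$ in some neighbourhood of $\mu^*$.*

### 2.3 Matrix inequalities

We use three published results.

i) *The Löwner–Heinz inequality* (Bhatia, 1997). If $0\preceq V\preceq U$ and $0\le a\le1$, then $V^a\preceq U^a$.

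ii) *Furuta's inequality* (Furuta, 1987). Let $U$ and $V$ be positive definite with $V\preceq U$. If $a,b\ge0$, $0<\beta\le1$ and $\beta(a+b)\le1+b$, then

$$\left(U^{b/2}V^aU^{b/2}\right)^\beta\preceq U^{\beta(a+b)}.\tag{4}$$

iii) *Data processing for the sandwiched Rényi divergence* (Beigi, 2013; Frank and Lieb, 2013). Let $E_1,\dots,E_N$ be non-zero positive semi-definite matrices with sum $I$. For positive definite $U,V$ and $a>1$,

$$\sum_i\operatorname{tr}(UE_i)^a\operatorname{tr}(VE_i)^{1-a}\le\operatorname{tr}\left[\left(U^{1/2}V^{(1-a)/a}U^{1/2}\right)^a\right].\tag{5}$$

Inequality (5) is usually stated for $U$ and $V$ of unit trace. The general case follows by homogeneity.

## 3 Convergence of the fixed-point iteration

In this section $\delta=1/2$. We present the main inequalities in Section 3.1, the threshold in Section 3.2, and the critical case in Section 3.3.

### 3.1 Moment inequalities

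**Definition 2 (Discrepancy).** *Let $x_i=\mu_i/\mu_i^*$ and $\pi_i=\mu_i^*/n$. The discrepancy of $\mu$ is*

$$\Delta_q(\mu)=\begin{cases}\log\left(\max_ix_i/\min_ix_i\right),&0\le q\le1,\\[4pt] q^{-1}\log\left[\left(\sum_i\pi_ix_i^{q}\right)\left(\sum_i\pi_ix_i^{-q}\right)\right],&q>1.\end{cases}$$

The discrepancy is non-negative and vanishes only at $\mu^*$. For $q\le1$ it is Hilbert's projective distance. For $q>1$ its two factors measure oversampling and undersampling, and the next lemma shows that an iteration converts a bound on either into a bound on the other.

**Lemma 2 (Moment inequalities).** *Let $q>1$, $s=q-1$ and $r=q/s$. Let $B_1,\dots,B_N$ be non-zero positive semi-definite matrices whose sum $G$ is positive definite with $\operatorname{tr}G^q=1$. Define*

$$\pi_i=\operatorname{tr}(B_iG^s),\qquad |v|_a=\Big(\sum_i\pi_iv_i^a\Big)^{1/a},\qquad y_i(X)=\frac{\operatorname{tr}(B_iX^s)}{\pi_i}.$$

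*Then, for every positive definite $X$:*

a) *$|y(X)|_r\le\|X\|_q^s$.*

b) *If $q\le3$, then $|1/y(X)|_r\le\|GX^{-1}G\|_q^s$.*

c) *If $X=\sum_iB_i/x_i$ with all $x_i>0$, then $\|X\|_q\le|1/x|_q$ and $\|GX^{-1}G\|_q\le|x|_q$.*

Part b) is the main step. Its proof applies (4) with exponents that are admissible precisely when $q\le3$. The passage from an operator inequality to a trace inequality uses the antisymmetric tensor method, as in Ando and Hiai (1994) and Hiai (2019).

### 3.2 The convergence threshold

**Proposition 1 (Convergence threshold).** *The pair $(q,1/2)$ is globally convergent if and only if $q<3$. For $0\le q\le3$ and $\kappa=|q-1|/2$, the following holds.*

a) *For every dataset and every $\mu\in\mathcal M_n$,*

$$\Delta_q(T_{1/2}(\mu))\le\kappa\,\Delta_q(\mu),\qquad \operatorname{eff}(\mu)\ge e^{-\Delta_q(\mu)}.$$

*The factor $\kappa$ cannot be reduced.*

b) *If $1<q\le3$ and $\mu^{(0)}$ is the A-optimal scheme, $\mu_i^{(0)}\propto\sqrt{\operatorname{tr}A_i}$, then*

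$$\operatorname{eff}(\mu^{(t)})\ge p^{-\kappa^{t+1}/q},\qquad t=0,1,2,\dots\tag{6}$$

The result follows by applying Lemma 2 at the optimal scheme. The bound (6) depends neither on the size of the dataset nor on its conditioning. For fixed $q\in(1,3)$, efficiency $1-\epsilon$ is thus reached in $O(\log\log(p+2)+\log(1/\epsilon))$ iterations.

### 3.3 The critical case

Join two elements $i,j\in\mathcal D$ when $\operatorname{tr}(A_iA_j)>0$, and let $\mathcal D_1,\dots,\mathcal D_m$ be the connected components of this graph. In the rank-one case, $m>1$ means that the vectors $a_i$ split into mutually orthogonal groups.

**Proposition 2 (The case $q=3$).** *Let $q=3$ and $\delta=1/2$. For every initial scheme there are constants $b_1,\dots,b_m>0$ such that*

$$\lim_{t\to\infty}\mu^{(2t)}_i\propto b_k\,\mu_i^*,\qquad\lim_{t\to\infty}\mu_i^{(2t+1)}\propto b_k^{-1}\mu_i^*,\qquad i\in\mathcal D_k,$$

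*where the proportionality constants do not depend on $i$ or $k$. Consequently, the scheme proportional to $(\mu_i^{(t)}\mu_i^{(t+1)})^{1/2}$ always converges to $\mu^*$. The iterates themselves converge from every initial scheme if and only if $m=1$.*

The proof identifies the cases of equality in Lemma 2.

## 4 Damped and over-relaxed iterations

We now allow any power in (3), and write

$$\delta_q=\min\{1,\ 2/(q+1)\}.$$

### 4.1 The range of convergent powers

**Proposition 3 (Convergent powers).**

a) *For every $q\ge0$, the pair $(q,\delta)$ is locally convergent if and only if $\delta<\delta_q$.*

b) *For $q\le3$, it is globally convergent if and only if $\delta<\delta_q$.*

c) *For $1<q<3$ and $\delta<\delta_q$,*

$$\Delta_q(T_\delta(\mu))\le\big(|1-2\delta|+(q-1)\delta\big)\,\Delta_q(\mu),\tag{7}$$

*and the factor in (7) is less than one.*

For $q\le1$, sufficiency in b) follows from the descent argument of Yu (2010). For $q>1$ it follows from Lemma 2.

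### 4.2 Cycles inside the locally convergent range

Proposition 3 suggests that the restriction $q\le3$ in b) might be an artefact of the proof. It is not.

**Proposition 4 (Cycles for $q>3$).** *For every $q>3$ there is a $\delta'<\delta_q$ such that, for each $\delta\in(\delta',\delta_q)$, the map $T_\delta$ has an orbit of period four on some dataset. The dataset may be chosen with $A_i=a_ia_i^{\mathsf T}$ and $\sum_ia_i=0$, so that it arises from estimating the mean of a finite population.*

Propositions 3 and 4 together show that **the locally and globally convergent powers coincide if and only if $q\le3$.**

The construction starts from an oscillation of period two, which is only weakly damped when $\delta$ is close to $\delta_q$. For $q>3$, a disturbance of period four can be amplified along a chain of elements. Feeding it back replaces the amplitude that the oscillation loses. We first design this loop in the standard max-plus limit, where sums of exponentials become maxima, and then obtain an exact orbit from Brouwer's theorem.

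## 5 Practical implementation

For $1<q<3$, the number of iterations can be fixed in advance by (6). The regression model of Imberg et al. (2023) has $p=176$. With $q=2.5$, eighteen iterations from the A-optimal scheme guarantee 99% efficiency for any dataset of that dimension.

Their algorithm stops and reports divergence when the objective function increases. Section 6.2 shows that this rule can interrupt a convergent run when $2<q<3$. A duality bound can be used instead. For $q\ge1$, Hölder's inequality for traces and the Cauchy–Schwarz inequality give

$$\|\Gamma(\mu^*)\|_q\|\Gamma(\mu)\|_q^{q-1}\ge\sum_i\frac{c_i(\mu)}{\mu_i^*}\ge\frac1n\Big(\sum_i\sqrt{c_i(\mu)}\Big)^2.$$

Hence

$$\operatorname{eff}(\mu)\ge\frac{\big(\sum_i\sqrt{c_i(\mu)}\big)^2}{n\operatorname{tr}\Gamma(\mu)^q}.$$

The right-hand side is available at each iteration and tends to one as $\mu\to\mu^*$.

At $q=3$, one should return the normalised geometric mean of the last two iterates. For $q>3$ damping is needed in general, and by Proposition 4 a power close to $\delta_q$ requires a further safeguard.

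## 6 Examples

The examples have $N=2$ and rank-one matrices. To meet the constraint $\sum_ia_i=0$, one may replace each $a_i$ by the pair $\pm a_i$ and split $\mu_i$ equally, which leaves the dynamics unchanged.

### 6.1 Orthogonal and parallel gradients

Let $a_1=(1,0)^{\mathsf T}$ and $a_2=(0,1)^{\mathsf T}$, and put $\ell=\log(\mu_1/\mu_2)$. The optimum is $\ell=0$, and (3) becomes

$$\ell\mapsto\big(1-(q+1)\delta\big)\ell.\tag{8}$$

No non-optimal start converges when $\delta\ge2/(q+1)$. For $\delta=1/2$, this means $q\ge3$.

The discrepancy equals $|\ell|$ for $q\le1$ and $(2/q)\log\cosh(q\ell/2)$ for $q>1$. Letting $\ell\to\infty$ shows that the factor in Proposition 1a) is sharp.

If instead $p=1$ and $a_1=a_2=1$, the iteration is $\ell\mapsto(1-2\delta)\ell$. No non-optimal start then converges when $\delta\ge1$.

### 6.2 Failure of monotonicity

Let $q>2$, $n=1$ and $\pi=(\epsilon,1-\epsilon)$. Take $A_1=\operatorname{diag}(\pi_1^{1+1/q},0)$ and $A_2=\operatorname{diag}(0,\pi_2^{1+1/q})$, so that $\mu^*=\pi$. A scheme $\mu_i\propto\pi_ix_i$ satisfies

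$$\frac1{\operatorname{eff}(\mu)}=\Big(\sum_i\pi_ix_i\Big)\Big(\sum_i\pi_ix_i^{-q}\Big)^{1/q},$$

and (2) replaces $x$ by $x^{-(q-1)/2}$.

Choose $x=(\epsilon^{-b},1)$ with $2/(q(q-1))<b<1$. As $\epsilon\to0$, the efficiency of this scheme tends to one. After one iteration the second sum is at least $\epsilon^{1-bq(q-1)/2}$, so the efficiency tends to zero. For $q<3$ the run still converges, by Proposition 1.

### 6.3 Non-orthogonal gradients

Let $q>1$, $0<\tau<1$ and $a_{1,2}=(1,\pm\sqrt\tau)^{\mathsf T}$. For $1/\mu\propto(1+\epsilon,1-\epsilon)$ we have

$$\Gamma\propto\begin{pmatrix}1&\epsilon\sqrt\tau\\ \epsilon\sqrt\tau&\tau\end{pmatrix},\qquad c_{1,2}\propto1+\tau^q\pm2\epsilon\,\frac{\tau-\tau^q}{1-\tau}+O(\epsilon^2).$$

The derivative of (2) at the optimum is therefore

$$-\frac{\tau-\tau^q}{(1-\tau)(1+\tau^q)}.$$

It tends to $-(q-1)/2$ as $\tau\to1$, so instability for $q>3$ does not require orthogonality. For $\tau\le1/2$ its modulus is less than one for every $q$. This is consistent with the third experiment of Imberg et al. (2023), in which one variance dominated the others and the iteration converged for $q=10$.

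## 7 Discussion

We have determined the Kiefer criteria for which the fixed-point iteration is guaranteed to find the optimal sampling scheme. Its failures are caused by overshooting. The value $q=3$ marks both the stability limit of the undamped iteration and the last criterion for which local analysis gives the correct range of powers. A gap between the known local and global ranges also arises for the over-relaxed Sinkhorn algorithm (Lehmann et al., 2022). For the present iteration, Proposition 4 shows that the gap cannot be closed.

We have not determined the set of globally convergent powers for $q>3$, nor whether the cycles of Proposition 4 can be attracting.

Poisson sampling without replacement needs a separate analysis, since $1/\mu_i$ in (1) is then replaced by $1/\mu_i-1$. For the orthogonal data of Section 6.1 with $n=1$, the undamped iteration becomes $\ell\mapsto-(q-1)\ell$, which already fails at $q=2$.

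## A Proofs

Throughout we write

$$s=q-1,\qquad\alpha=1-2\delta,\qquad\omega=s\delta.$$

The normalised update (3) is unchanged when $\mu$, or all the matrices $A_i$, are multiplied by a positive constant. We may therefore take $n=1$, and omit the normalisation when convenient.

We also use the following *descent principle*. Suppose that $V$ is continuous on $\mathcal M_1$, has compact sublevel sets, and satisfies $V(T_\delta(\mu))<V(\mu)$ for $\mu\ne\mu^*$. Then $\mu^{(t)}\to\mu^*$. Indeed, the iterates stay in a compact set and $V(\mu^{(t)})$ converges, so every limit point $\nu$ satisfies $V(T_\delta(\nu))=V(\nu)$.

### A.1 Proof of Lemma 1

We have $\Gamma(\mu)\succeq\sum_iA_i$ and $\operatorname{tr}\Gamma(\mu)\ge\operatorname{tr}(A_i)/\mu_i$. Hence the objective function has compact sublevel sets and attains its minimum. Its partial derivatives are a common negative multiple of $c_i(\mu)/\mu_i^2$. Its stationary points on $\mathcal M_1$ are thus exactly the fixed points of $T_\delta$, for any $\delta$. It remains to show that there is only one.

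Let $q\ge1$ and $\mu\neq\nu$. The matrix $\frac12\Gamma(\mu)+\frac12\Gamma(\nu)-\Gamma(\frac12\mu+\frac12\nu)$ is positive semi-definite and non-zero. Since $\|\cdot\|_q$ is convex and strictly increasing in the Loewner order, the objective function is strictly convex. This gives uniqueness.

For $q\le1$ we follow Cohen and Peng (2015). If $a\le\mu_i/\nu_i\le b$ for all $i$, then $b^{-1}\Gamma(\nu)\preceq\Gamma(\mu)\preceq a^{-1}\Gamma(\nu)$. Inverting, and applying the Löwner–Heinz inequality with exponent $1-q$, gives

$$a^{1-q}\le c_i(\mu)/c_i(\nu)\le b^{1-q}.\tag{9}$$

Thus $T_{1/2}$ contracts Hilbert's projective distance by the factor $(1-q)/2$, and has at most one fixed point. ∎

### A.2 Proof of Lemma 2

Let $E_i=G^{-1/2}B_iG^{-1/2}$, $S=G^{1/2}X^sG^{1/2}$ and $y=y(X)$. Then

$$\sum_iE_i=I,\qquad\operatorname{tr}(G^qE_i)=\pi_i,\qquad\operatorname{tr}(SE_i)=\pi_iy_i.$$

**Proof of a).** Apply (5) with $U=S$, $V=G^q$ and $a=r$. Since $(1-r)/r=-1/q$, the matrix on the right-hand side is $S^{1/2}G^{-1}S^{1/2}$. It has the same eigenvalues as $G^{-1/2}SG^{-1/2}=X^s$. Hence $\sum_i\pi_iy_i^r\le\operatorname{tr}X^{sr}=\operatorname{tr}X^q$, which is a).

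**Proof of b).** Apply (5) with $U=G^q$, $V=S$ and $a=1+r$. With $\beta=r/(1+r)=q/(2q-1)$, this gives

$$\sum_i\pi_iy_i^{-r}\le\operatorname{tr}W^{1+r},\qquad W=G^{q/2}\left(G^{-1/2}X^{-s}G^{-1/2}\right)^\beta G^{q/2}.\tag{10}$$

We claim that, for arbitrary positive definite $G$ and $X$ of the same size,

$$\lambda_{\max}(W)\le\lambda_{\max}(GX^{-1}G)^{s\beta}.\tag{11}$$

Both sides are homogeneous of degree $-s\beta$ in $X$, so we may assume that $\lambda_{\max}(GX^{-1}G)=1$. Then $X^{-1}\preceq G^{-2}$. Apply (4) with $U=G^{-2}$, $V=X^{-1}$, $a=s$ and $b=1/2$. We have $0<\beta<1$ and $\beta(a+b)=q/2$, so the condition $\beta(a+b)\le1+b$ is exactly $q\le3$. We obtain

$$\left(G^{-1/2}X^{-s}G^{-1/2}\right)^\beta\preceq G^{-q},$$

that is, $W\preceq I$. This proves (11).

The $k$th antisymmetric tensor power commutes with matrix products and with real powers of positive definite matrices. Its largest eigenvalue is the product of the $k$ largest eigenvalues of the original matrix. Applying (11) to the $k$th antisymmetric powers of $G$ and $X$ therefore gives

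$$\prod_{j\le k}\lambda_j(W)\le\prod_{j\le k}\lambda_j(GX^{-1}G)^{s\beta},\qquad k=1,\dots,p,$$

with eigenvalues in decreasing order. Raise these inequalities to the power $1+r$, and note that $s\beta(1+r)=q$. Weak log-majorisation implies weak majorisation (Bhatia, 1997, Chapter II), so

$$\operatorname{tr}W^{1+r}\le\operatorname{tr}\left[(GX^{-1}G)^q\right].$$

Together with (10), this proves b).

**Proof of c).** Let $Z=\sum_iz_iB_i$ with all $z_i>0$. By Hölder's inequality and a),

$$\|Z\|_q^q=\sum_i\pi_iz_iy_i(Z)\le|z|_q\,|y(Z)|_r\le|z|_q\|Z\|_q^{q-1}.\tag{12}$$

Thus $\|Z\|_q\le|z|_q$. Taking $z=1/x$ gives the first assertion.

For the second, the matrix

$$\sum_i\begin{pmatrix}x_i^{-1}B_i&B_i\\B_i&x_iB_i\end{pmatrix}=\begin{pmatrix}X&G\\G&\sum_ix_iB_i\end{pmatrix}$$

is positive semi-definite, since each summand is. Taking the Schur complement gives $GX^{-1}G\preceq\sum_ix_iB_i$. Now use (12) with $z=x$. ∎

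### A.3 Proof of Proposition 1

Failure for $q\ge3$ and sharpness of $\kappa$ were shown in Section 6.1.

For $q\le1$, the contraction is (9) with $\nu=\mu^*$. The efficiency bound follows from $\Gamma(\mu)\preceq\Gamma(\mu^*)/\min_ix_i$ and $\max_ix_i\ge1$.

For $q>1$, rescale the data so that $G=\Gamma(\mu^*)$ has $\operatorname{tr}G^q=1$, and put $B_i=A_i/\mu_i^*$. By Lemma 1, $c_i(\mu^*)$ is proportional to $(\mu_i^*)^2$. The constant is one, because $\sum_ic_i(\mu^*)/\mu_i^*=\operatorname{tr}G^q=1$. The vector $\pi$ of Lemma 2 is therefore $\mu^*$.

With $x=\mu/\mu^*$ we have $\Gamma(\mu)=\sum_iB_i/x_i$ and $y_i(\Gamma(\mu))=c_i(\mu)/c_i(\mu^*)$. In the coordinates $u=\log x$, the unnormalised iteration (3) becomes

$$u\mapsto\alpha u+\omega\zeta,\qquad\zeta=s^{-1}\log y(\Gamma(\mu)).\tag{13}$$

Define $D(u)=\log|e^u|_q+\log|e^{-u}|_q$, so that $\Delta_q(\mu)=D(u)$. The function $D$ is even, vanishes at zero, and is invariant under adding a constant vector. It is convex, and strictly so along every non-constant direction.

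**Proof of a).** For $1<q\le3$, Lemma 2 gives

$$|e^{\zeta}|_q\le\|\Gamma(\mu)\|_q\le|e^{-u}|_q,\qquad|e^{-\zeta}|_q\le\|G\,\Gamma(\mu)^{-1}G\|_q\le|e^{u}|_q.\tag{14}$$

Hence $D(\zeta)\le D(u)$. Whenever $|\alpha|+\omega\le1$, the properties of $D$ now yield

$$D(\alpha u+\omega\zeta)\le|\alpha|D(u)+\omega D(\zeta)\le(|\alpha|+\omega)D(u).\tag{15}$$

For $\delta=1/2$ we have $\alpha=0$ and $\omega=\kappa$, which proves the contraction.

Since $\sum_i\pi_ix_i=1$, we have $|x|_q\ge1$. Therefore

$$1/\operatorname{eff}(\mu)=\|\Gamma(\mu)\|_q\le|1/x|_q\le e^{\Delta_q(\mu)}.$$

The last inequality also shows that $\Delta_q$ has compact sublevel sets, as it clearly does for $q\le 1$. Convergence for $q<3$ follows from the descent principle.

**Proof of b).** The A-optimal scheme has $x\propto y(I)^{1/2}$. Up to a constant vector, $u=\kappa\zeta_0$ with $\zeta_0=s^{-1}\log y(I)$. Apply Lemma 2a) and b) with $X=I$. Since $\|G^2\|_q\le1$,

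$$D(\zeta_0)\le\log\|I\|_q+\log\|G^2\|_q\le q^{-1}\log p.$$

By convexity, $\Delta_q(\mu^{(0)})\le\kappa q^{-1}\log p$. Now apply a). ∎

### A.4 Proof of Proposition 2

We use the notation of A.3 with $q=3$.

**The case $m=1$.** Suppose that $\Delta_3(T_{1/2}(\mu))=\Delta_3(\mu)$. We show that $\mu=\mu^*$.

Put $z=1/x$, $X=\Gamma(\mu)=\sum_iz_iB_i$ and $y=y(X)$. Equality must hold throughout (14), so $|y|_{3/2}^{1/2}=\|X\|_3=|z|_3$. Hölder's inequality in (12) is then an equality, which forces $y=z^2$.

Using $\sum_iB_i=G$ and $\operatorname{tr}(GX^2)=\sum_i\pi_iy_i$, we obtain

$$\sum_i\operatorname{tr}\left[B_i(X-z_iG)^2\right]=\operatorname{tr}(GX^2)-2\operatorname{tr}(GX^2)+\sum_i\pi_iz_i^2=0.$$

Every term is non-negative, so $XB_i=z_iGB_i$ for all $i$. It follows that $z_iB_iGB_j=B_iXB_j=z_jB_iGB_j$. Hence $B_iGB_j=0$ whenever $z_i\ne z_j$.

Let $C$ be the sum of the $B_i$ with $z_i=z_1$, and let $C'=G-C$. Then

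$$0=\operatorname{tr}(CGC')=\operatorname{tr}(CC'C)+\operatorname{tr}(C'CC').$$

Both terms are non-negative, so $C'C=0$. Thus $\operatorname{tr}(B_iB_j)=0$ whenever $z_i=z_1\ne z_j$. By connectedness $z$ is constant, and $\mu=\mu^*$. The descent principle now gives $\mu^{(t)}\to\mu^*$.

We also need the limit of the unnormalised iterates $x^{(t)}$ defined by (13). Put $v^{(t)}=x^{(t)}$ for even $t$ and $v^{(t)}=1/x^{(t)}$ for odd $t$. By (14), both $|v^{(t)}|_3$ and $|1/v^{(t)}|_3$ are non-increasing. Their product is at least one, so $|v^{(t)}|_3$ has a limit $b>0$. We have just shown that all ratios $v_i^{(t)}/v_j^{(t)}$ tend to one. Hence $v_i^{(t)}\to b$ for every $i$.

**The general case.** Matrices from different components have orthogonal ranges, so $\Gamma(\mu)$ is block diagonal with one block per component. The restriction of $\mu^*$ to a component is a fixed point for that component, and is therefore optimal for it. Thus (13) splits into $m$ recursions of the kind just analysed, which gives the stated limits.

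If $x$ is constant on each component, then (13) sends $x$ to $1/x$. When $m>1$, unequal constants therefore give a cycle of length two. ∎

### A.5 Proof of Proposition 3

Section 6.1 shows that local convergence fails for $\delta\ge\delta_q$. Assume that $\delta<\delta_q$.

**Global convergence for $q\le1$.** We include the descent argument for completeness. The function $\Phi_q$ is concave and homogeneous of degree one, so

$$\frac{\Phi_q(\Gamma')}{\Phi_q(\Gamma)}\le\frac{\operatorname{tr}(\Gamma^{q-1}\Gamma')}{\operatorname{tr}\Gamma^q}.$$

Take $\Gamma=\Gamma(\mu)$ and $\Gamma'=\Gamma(T_\delta(\mu))$. Let $g_i=c_i(\mu)/(\mu_i^2\operatorname{tr}\Gamma^q)$, so that $\sum_i\mu_ig_i=1$. The right-hand side equals

$$\Big(\sum_i\mu_ig_i^{1-\delta}\Big)\Big(\sum_i\mu_ig_i^{\delta}\Big).$$

By Jensen's inequality this is less than one unless $g$ is constant, that is, unless $\mu=\mu^*$. The descent principle applies.

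**Global convergence for $1<q\le3$.** We have

$$|\alpha|+\omega=\begin{cases}1-(3-q)\delta,&\delta\le1/2,\\(q+1)\delta-1,&\delta\ge1/2.\end{cases}$$

For $q<3$ this is less than one, so (15) proves (7) and convergence.

For $q=3$ we have $0<\alpha<1$ and $\omega=1-\alpha$. The first inequality in (15) is then strict unless $\zeta-u$ is constant, in which case $\mu$ is a fixed point. The descent principle applies again.

**Local convergence for $q>1$.** Let $F(z)=q^{-1}\operatorname{tr}\left[(\sum_iz_iB_i)^q\right]$. This function is convex, and $\partial F/\partial z_i=\pi_iy_i(\sum_jz_jB_j)$. By (12),

$$F(z)\le q^{-1}\sum_i\pi_iz_i^q,$$

with equality at $z=(1,\dots,1)$. The Hessian $M$ of $F$ at that point therefore satisfies $0\preceq M\preceq s\Pi$, where $\Pi=\operatorname{diag}(\pi)$.

The Jacobian of (13) at $u=0$ is $\alpha I-\delta\Pi^{-1}M$. Its eigenvalues lie in $[1-(q+1)\delta,\ 1-2\delta]\subset(-1,1)$, so the fixed point is locally attracting. ∎

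### A.6 Proof of Proposition 4

Fix $q>3$, so that $s>2$, and consider powers $0<\delta<1/2$. A *sequence* is a function on $\mathbb Z/4\mathbb Z$, listed by its values at $t=0,1,2,3$. For a sequence $P$, let

$$(RP)(t)=-\omega\sum_{j\ge0}\alpha^jP(t-1-j).$$

This is the unique sequence $v$ with $v(t+1)=\alpha v(t)-\omega P(t)$. The linear map $R$ depends continuously on $\delta$, commutes with shifts, and sends constants to constants. Its norm with respect to the maximum norm is $\omega/(1-\alpha)=s/2$.

**Step 1: The max-plus problem.** Let $p=4(m+1)$, with $m$ chosen below. Label the coordinates of $\mathbb R^p$ by $k=(j,h)$, where $j\in\{0,\dots,m\}$ is the *level* and $h\in\mathbb Z/4\mathbb Z$. To each coordinate we assign a sequence $\gamma_{(j,h)}(t)=\gamma_j(t-h)$.

To each element $i$ we assign *offsets* $o_{ik}\in[-\infty,\infty)$. Offsets that are not specified equal $-\infty$. Define

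$$P_i(t)=\max_k\{\gamma_k(t)+o_{ik}/s\},\qquad\ell_i(k,t)=o_{ik}+(RP_i)(t)-\gamma_k(t).$$

We say that element $i$ *carries* the pairs $(k,t)$ at which $\ell_i$ attains its maximum. We shall construct $16+4m$ elements of two types.

- **Type I.** For each pair $(k,t)$ with $k$ of level $0$, one element carries exactly this pair.
- **Type II.** For each $k$ of level $j\ge1$, one element carries exactly the four pairs $(k,t)$. For every $t$, the maximum defining its $P_i(t)$ is attained at a single coordinate, which has level $j-1$.

By shift symmetry it suffices to treat the coordinates with $h=0$.

**Step 2: Construction at $\delta=\delta_q$.** At this power, $0<\alpha<1$, $\omega=1+\alpha$ and $2\omega/s=1-\alpha$. Let

$$f=(2,1,0,0),\qquad w=(1,1,-1,-1),$$

and define

$$\gamma_0(t)=K(-1)^t+f(t),\qquad\gamma_j=R^jw-b_j\quad(1\le j\le m).\tag{16}$$

The constants $b_j$ are chosen so that $\gamma_1>\gamma_2>\dots>\gamma_m$ pointwise. The constant $K$ is chosen last and is large. In this step, $O(1)$ denotes a quantity bounded as $K\to\infty$.

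For each $t_0$, Table 1 gives sequences $g$ and $d$ and a constant $C$. The sequence $g$ vanishes at $t_0$ and is positive elsewhere. Since $f(t)+f(t+1)$ is the sequence $(3,1,0,2)$, substitution verifies in each row that

$$g(t+1)-\alpha g(t)+C=f(t)+f(t+1)+\omega d(t).$$

Because $\omega=1+\alpha$ and $\gamma_0(t)+\gamma_0(t+1)=f(t)+f(t+1)$, this identity gives

$$R(\gamma_0+d)=\gamma_0-g+\text{constant}.\tag{17}$$

**Table 1.** Sequences used for the elements of type I.

| $t_0$ | $g$ | $C$ | $\omega d$ |
|---|---|---|---|
| 0 | $(0,\ 1/2,\ 3/\alpha,\ 1/2)$ | $5/2$ | $(0,\ 3/\alpha+(3-\alpha)/2,\ 0,\ (1-\alpha)/2)$ |
| 1 | $(1/\alpha,\ 0,\ 5/\alpha,\ 1)$ | $4$ | $(0,\ 5/\alpha+3,\ 0,\ 1/\alpha+2-\alpha)$ |
| 2 | $(2,\ 2,\ 0,\ \alpha)$ | $1+2\alpha$ | $(0,\ 0,\ 1+3\alpha,\ 1+2\alpha-\alpha^2)$ |
| 3 | $(2/\alpha,\ 1,\ 4/\alpha,\ 0)$ | $4$ | $(0,\ 4/\alpha+3-\alpha,\ 0,\ 2/\alpha+2)$ |

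*Choice of $m$.* Let $\Lambda>0$ exceed $|f(1)+d(1)-f(3)-d(3)|$ in all four rows. The sequences with $v(t+2)=-v(t)$ form a plane containing $w$, on which the shift acts as a rotation through a right angle. On this plane, $R$ multiplies the Euclidean norm by

$$\frac{1+\alpha}{\sqrt{1+\alpha^2}}>1.$$

We may therefore fix $m\geq 1$ such that $\max_t\{\gamma_m(t)-\gamma_m(t+2)\}\ge\Lambda$.

*Type II, level $j\ge2$.* Use offset $0$ at $(j-1,0)$ and at $(j,0)$. Then $P_i=\gamma_{j-1}$ and $RP_i=\gamma_j+\text{constant}$. Up to this constant, $\ell_i$ equals $0$ at $(j,0)$ and $\gamma_j-\gamma_{j-1}<0$ at $(j-1,0)$, as required.

*Type II, level $1$.* Use offset $0$ at $(1,0)$, and offset $-2K$ at $(0,0)$ and $(0,1)$. We have

$$\max\{\gamma_0(t),\gamma_0(t-1)\}=K+1+w(t).$$

Since $s>2$, for large $K$ we get $P_i=K(1-2/s)+1+w$, with the maximum attained at a single coordinate of level $0$. Thus $RP_i=\gamma_1+\text{constant}$. Up to this constant, $\ell_i$ equals $0$ at $(1,0)$ and is at most $-K+O(1)$ at level $0$.

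*Type I, the pair $((0,0),t_0)$.* We choose offsets so that $P_i=\gamma_0+d$, with $d$ from row $t_0$ of Table 1. Use offset $0$ at $(0,0)$. If $t_0=2$, also use offset $-2$ at $(0,2)$. These offsets alone give $P_i=\gamma_0+d_0$, where

$$\omega d_0=\begin{cases}(0,0,0,0),&t_0\ne2,\\(0,\ 0,\ 1+3\alpha,\ 2\alpha),&t_0=2.\end{cases}$$

In every row, $d=d_0$ at even times and $d\ge d_0$ at odd times.

For each $t\in\{1,3\}$, pick a coordinate $k$ of level $m$ with $\gamma_k(t)-\gamma_k(t+2)\ge\Lambda$. The two coordinates are necessarily distinct. Set

$$o_{ik}=s\{\gamma_0(t)+d(t)-\gamma_k(t)\}=-sK+O(1).$$

The term $\gamma_k+o_{ik}/s$ equals $\gamma_0+d$ at time $t$. At time $t+2$ it is below $\gamma_0+d$, by the choice of $\Lambda$. At even times it is $-K+O(1)$, which is also below $\gamma_0+d$. Hence $P_i=\gamma_0+d$.

By (17), $\ell_i(k,\cdot)=o_{ik}+\gamma_0-g-\gamma_k$ up to a common constant. This expression

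- equals $-g$ at $(0,0)$;
- equals $(-2,-3,-4,-3-\alpha)$ at $(0,2)$, when $t_0=2$;
- is at most $-(s-1)K+O(1)$ at level $m$.

For large $K$, the element therefore carries exactly $((0,0),t_0)$.

**Step 3: Decreasing the power.** Fix $m$, $K$, the constants $b_j$ and all offsets. Let $\delta$ vary, and define the sequences by (16) with the corresponding $R$.

The type I property consists of strict inequalities between continuous functions of $\delta$. The type II property consists of such inequalities together with the identity $RP_i=\gamma_j+\text{constant}$, which continues to hold by (16). Both properties therefore hold for all $\delta$ in some interval $(\delta',\delta_q)$. Fix such a $\delta$.

**Step 4: An exact orbit.** Let $\rho_0=0$ and $\rho_j=1+s\rho_{j-1}/2$. Let $\mathcal B$ be the compact convex set of arrays $\xi=(\xi_k(t))$ with $|\xi_k(t)|\le\rho_j$ for $k$ of level $j$. For $L>0$, $\xi\in\mathcal B$ and weights $\theta_i>0$, define

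$$\Gamma_t=\operatorname{diag}_k\left(e^{L\gamma_k(t)+\xi_k(t)}\right),\qquad Q_i(t)=\frac1s\log\sum_ke^{Lo_{ik}+sL\gamma_k(t)+s\xi_k(t)},$$

$$\lambda_i=\theta_ie^{-L\max\ell_i},\qquad A_i=\lambda_i^2\operatorname{diag}_k\left(e^{Lo_{ik}}\right),\qquad\mu_i^{(t)}=\lambda_ie^{-(RQ_i)(t)}.$$

Every element and every coordinate has a finite offset, so the $A_i$ form a dataset. Since $\operatorname{tr}(A_i\Gamma_t^s)=\lambda_i^2e^{sQ_i(t)}$, the definition of $R$ gives

$$\mu_i^{(t+1)}=\big(\mu_i^{(t)}\big)^{\alpha}\operatorname{tr}(A_i\Gamma_t^s)^\delta.$$

We thus have a periodic orbit of the unnormalised iteration, provided that $\Gamma(\mu^{(t)})=\Gamma_t$ for all $t$. With $\eta_i=R(Q_i-LP_i)$, this condition reads

$$\sum_i\theta_i\exp\left\{L\big(\ell_i(k,t)-\max\ell_i\big)+\eta_i(t)\right\}=e^{\xi_k(t)}\quad\text{for all }(k,t).\tag{18}$$

We solve (18) for large $L$. The sequences $\eta_i$ depend continuously on $\xi$ and do not depend on the weights. All estimates below hold as $L\to\infty$, uniformly in $\xi\in\mathcal B$.

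Since $|Q_i-LP_i|\le\rho_m+s^{-1}\log p$, all $\eta_i$ are bounded. For an element of type II at level $j$, a single term of level $j-1$ dominates the sum in $Q_i(t)$. Hence

$$|\eta_i(t)|\le s\rho_{j-1}/2+o(1).\tag{19}$$

Set $\theta_i=1$ for the elements of type II. The sixteen equations (18) at level $0$, where $\xi_k=0$, form a linear system in the sixteen weights of type I. Its right-hand sides are $1-o(1)$. Its matrix differs by $o(1)$ from a diagonal matrix whose diagonal entries are positive and bounded away from zero and infinity. For large $L$ the system therefore has a unique solution, which is positive, bounded and continuous in $\xi$.

With these weights, let $\Xi_k(t)$ be the logarithm of the left-hand side of (18). It is zero at level $0$. At level $j\ge1$ it equals $\eta_i(t)+o(1)$, where $i$ is the element carrying $(k,t)$. By (19), the continuous map $\xi\mapsto\Xi$ sends $\mathcal B$ into itself for large $L$. Brouwer's theorem gives a fixed point, which solves (18).

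At times $t=0,1,2,3$, the logarithm of the ratio of the entries of $\Gamma_t$ at $(0,0)$ and $(0,1)$ is

$$L\,(2K+2,\ -2K-1,\ 2K-1,\ -2K).$$

These four values are distinct and unaffected by normalisation. The normalised orbit therefore has period exactly four.

**Step 5: Rank-one data.** Replace each element $i$ by the $2^p$ vectors

$$a_{i,\varepsilon}=2^{-p}A_i^{1/2}\varepsilon,\qquad\varepsilon\in\{-1,1\}^p,$$

and set $\mu_{i,\varepsilon}=2^{-p}\mu_i$. The vectors are non-zero, because $A_i$ is diagonal and non-zero, and their sum is zero.

Since $\sum_\varepsilon\varepsilon\varepsilon^{\mathsf T}=2^pI$, the matrix $\Gamma(\mu)$ is unchanged. Since $A_i$ and $\Gamma(\mu)$ are diagonal, $c_{i,\varepsilon}=4^{-p}c_i$. The update (3) thus preserves the relation $\mu_{i,\varepsilon}=2^{-p}\mu_i$, and the orbit carries over to the new dataset. ∎
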